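\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wid}{width}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DF}{\mathcal{D}_{\rm F}}
\newcommand{\DC}{\mathcal{D}_{\rm C}}
\newcommand{\mF}{m_{\rm F}}
\newcommand{\mC}{m_{\rm C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Sharp measurement thresholds for blind compressed sensing by $\ell_1$ minimization}
\author{Claude}
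\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many Gaussian measurements per block are needed for the global minimizer of $\ell_1$ dictionary learning to recover an image and its ideal dictionary. The blocks are noiseless and have random $k$-sparse codes, with $k\to\infty$, in an unknown and possibly overcomplete dictionary of $p$ atoms that satisfies a restricted isometry condition. Each block has its own sensing matrix, and the number of blocks is a sufficiently large polynomial. The answer depends on how the learned dictionary is normalized. Under a Frobenius-norm bound there is a sharp threshold at $c_*\mu\sqrt{kp}$ measurements, where $c_*\approx0.78$ and $\mu$ is an explicit functional of the coefficient law. Above the threshold recovery is exact, even if the number of atoms is overestimated. Below it the relative error is bounded away from zero, and for coefficient magnitudes with log-concave tails the reconstruction is asymptotically no better than the zero image. Under column-norm bounds, with $p$ known, the threshold is $2k\log(p/k)$, the same as for basis pursuit with a known orthonormal basis. The results concern global minimizers, and we do not give an algorithm for finding them.
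\end{abstract}

\begin{IEEEkeywords}
Blind compressed sensing, dictionary learning, spatial diversity, phase transition, global identifiability.
\end{IEEEkeywords}

\section{Introduction}

Compressed Sensing (CS) has a precise answer to its basic question. To first order as $k/p\to0$, basis pursuit recovers a $k$-sparse vector of length $p$ exactly when the number of Gaussian measurements exceeds $2k\log(p/k)$ \cite{DT}. Images are sparse only in a suitable \textit{dictionary}, which Dictionary Learning (DL) fits to the data. Blind Compressed Sensing (BCS) \cite{GE} asks for the dictionary and the image together, given the measurements alone.

Aghagolzadeh and Radha \cite{AR1} studied a direct approach (see also \cite{SB}). Every block is measured with its own Gaussian matrix, and the usual $\ell_1$ learning objective is minimized on the measurements, over dictionaries of bounded Frobenius norm. Their target is the \textit{ideal dictionary}, which the same objective would produce from the complete image. They analyzed one dictionary update with the codes held fixed, and concluded that the two solutions approach each other as the number of blocks grows. This leaves open whether the full program finds the ideal dictionary, and from how many measurements. Two lines of work come close to this question.

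\begin{itemize}
\item {\bf Learning from incomplete data:} Uniqueness of the sparse factorization is studied in \cite{Silva,AR2}. The guarantees of \cite{AR2} need only $O(k)$ measurements per block, but they are combinatorial and use at least $\binom pk$ blocks. Nguyen, Soni and Hegde \cite{NSH} analyze a descent method for missing entries, initialized from some complete samples. Hazan and Ma \cite{HM} decode approximately from sampled entries through a convex relaxation that does not produce a dictionary. These works do not describe the minimizers of the $\ell_1$ program.

\item {\bf Identifiability by $\ell_1$ minimization:} With complete data, the generating dictionary is at or near a local minimum \cite{GS,GW,GJB}, and for bases it is the only sharp one \cite{WWY}. Global identifiability is known for a different criterion that involves a volume term \cite{SH}. These results do not involve compression.
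\end{itemize}

The present work answers the question asymptotically for random sparse codes, a dictionary with a restricted isometry property, and a sufficiently large polynomial number of noiseless blocks (Definition~\ref{def:model}). The Frobenius-bounded program has a sharp threshold of order $\sqrt{kp}$. It is about $0.78\sqrt{kp}$ for $\pm1$ coefficients and $0.62\sqrt{kp}$ for Gaussian coefficients. Above the threshold, the program returns the ideal dictionary and the image exactly. Below it, for these coefficient laws, the program does asymptotically no better than returning zero, however large the polynomial number of blocks. If $p$ is known and the columns are bounded individually, the threshold falls to $2k\log(p/k)$. In our model both normalizations recover the true atoms from complete data, so the gap between them is caused by compression.

The order $\sqrt{kp}$ has a short explanation. With $m$ measurements per block, a squared-norm budget of $p$ buys $O(m)$ atoms of length about $\sqrt{p/m}$. Such atoms can be unrelated to the image and still fit the measurements of a block at an $\ell_1$ cost of order $m\sqrt{k/p}$. The true code costs $k$. Most of our work goes into showing that no other dictionary improves on the best form of this strategy, even in the constant.

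Section~\ref{sec:problem} sets up the programs and the model. Section~\ref{sec:math} states the thresholds and proves recovery above them. Section~\ref{sec:fail} proves failure below them, and Section~\ref{sec:conc} lists open directions.

\subsection{Notation}

There are $N$ blocks $x_j\in\R^n$, with measurements $y_j=\Phi_jx_j\in\R^m$. We drop $j$ when discussing one block. The true dictionary $A$ has columns $a_1,\dots,a_p$, and a candidate $D$ has columns $d_1,\dots,d_P$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $Y_S$ for the columns of $Y$ indexed by $S$, and $\Pi_U$ for the projection onto a subspace $U$. The symbols $\avg_j$ and $\avg_i$ denote averages over $j\le N$ and $i\le p$. The dictionary error $\err(D)$ is the minimum of $\|D'-[A,0]\|_F$ over signed column permutations $D'$ of $D$. For a standard Gaussian vector $g$,
$$\wid(\mathcal X)=\E\sup_{z\in\mathcal X}\ip gz,\qquad \Psi(t)=\E(|g_1|-t)_+^2 .$$

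Limits are taken as $p\to\infty$, and $L=(\log p)^2$. An event holds \textit{with high probability} if its probability tends to one. It holds \textit{with overwhelming probability} (w.o.p.) if its failure probability is $\negl$, which means smaller than every power of $1/p$. Positive constants $c,C$ may depend on the coefficient law and on fixed parameters such as $\epsilon$. They, and all $o(\cdot)$ and $\negl$ terms, are uniform in $D$. Finally, $\poly$ denotes a quantity bounded by an absolute power of $P$.

\section{Problem Statement and Prior Art}
\label{sec:problem}

\subsection{Two normalizations of the dictionary learning problem}

With complete data, $\ell_1$ dictionary learning minimizes $\avg_j\|b_j\|_1$ subject to $Db_j=x_j$. The size of $D$ must be bounded, and the two standard choices \cite{KD,YBD} are
$$\DF=\{D\in\R^{n\times P}:\|D\|_F^2\le p\},\qquad
\DC=\{D\in\R^{n\times p}:\max_l\|d_l\|\le1\}.$$
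We refer to these as case F and case C, and write $\mathcal D$ for either set. Case F is the choice of \cite{AR1}. There we allow any $P\ge p$. Changing the radius only rescales the solution, so the learner needs only an upper bound on $p$. In case C we have $P=p$.

\subsection{Learning from block measurements}

The program studied here is
\begin{equation}
\OPT=\min_{D\in\mathcal D,\;b_1,\dots,b_N}\avg_j\|b_j\|_1
\quad\text{subject to}\quad\Phi_jDb_j=y_j\ \text{ for all }j.
\tag{P}\label{eq:P}
\end{equation}
It is the limit as $\lambda\to0^+$ of the Lasso formulation in \cite{AR1},
\begin{equation}
\min_{D\in\mathcal D,\;b_1,\dots,b_N}\avg_j\Big(\tfrac12\|y_j-\Phi_jDb_j\|^2+\lambda\|b_j\|_1\Big).
\label{eq:lasso}
\end{equation}

\begin{definition}[Model]\label{def:model}
Let $k_*=\sqrt{kp}$ in case F and $k_*=k$ in case C.
\begin{enumerate}
\item $A$ has unit columns and satisfies $|\,\|Az\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $K$-sparse $z$, where $\delta=L^{-5}$ and $L^{20}k_*\le K\le n\le p$.
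\item $x_j=A\alpha_j$ with independent codes. A code has a uniformly random support $S$ of size $k$, on which $\alpha_i=\sigma_i\xi_i$. The $\sigma_i$ are uniform signs. The $\xi_i$ are copies of a fixed $\xi>0$ with $\E\xi=1$ and $\E\xi^2<\infty$. All of these are independent.
\item The $\Phi_j$ are independent of each other and of the codes, with independent $\mathcal N(0,1/m)$ entries and $m\le n$. This is the BIG scheme of \cite{AR1}.
\item $k\to\infty$ and $P^{C_0}\le N\le p^{O(1)}$, where $C_0$ is a sufficiently large absolute constant.
\end{enumerate}
\end{definition}

Condition 1 holds for every orthonormal basis if $k\le p/L^{40}$. It holds with high probability for independent uniformly random atoms if $n\ge L^{31}k_*$ \cite{BDDW}. We have not optimized $C_0$ or the powers of $L$.

\begin{definition}[Exact recovery]
Let $w_i^*=1$ in case C. In case F, let $w_i^*$ be proportional to $(\avg_j|\alpha_{ij}|)^{1/3}$, with $\sum_i(w_i^*)^2=p$. We say that \eqref{eq:P} \textit{recovers exactly} if, up to signed permutations, its only global minimizer is
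$$D=[A\diag(w^*),0],\qquad b_j=(\diag(w^*)^{-1}\alpha_j,0).$$
\end{definition}

This point is feasible for the complete-data program, whose feasible set lies inside that of \eqref{eq:P}. Hence exact recovery implies that the learned dictionary equals the ideal dictionary.

\section{Mathematical Analysis}
\label{sec:math}

For $\vartheta\in[0,\infty]$, let $r(\vartheta)=\E(\xi-\vartheta)_+$ and $q(\vartheta)=\E\min(\xi,\vartheta)^2$. Define
\begin{equation}
c_*=2\max_{t>0}t\sqrt{\Psi(t)}\approx0.78,\qquad
\mu=\max_{0<\vartheta\le\infty}\frac{\big(1-r(\vartheta)^{2/3}\big)^{3/2}}{\sqrt{q(\vartheta)}} .
\label{eq:const}
\end{equation}
Since $1-r^{2/3}\le1-r\le\sqrt q$, the last ratio is at most $\sqrt{1-r}$, which vanishes as $\vartheta\to0$. So its maximum is attained, and $(\E\xi^2)^{-1/2}\le\mu\le1$. The two thresholds are
$$\mF=c_*\mu\sqrt{kp},\qquad \mC=2k\log(p/k).$$

\begin{theorem}[Frobenius bound]\label{thm:F}
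Assume Definition~\ref{def:model} in case F and fix $\epsilon\in(0,1)$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $m\ge(1+\epsilon)\mF$, then \eqref{eq:P} recovers exactly.
\item[(b)] If $m\le(1-\epsilon)\mF$, then every global minimizer satisfies $\sum_j\|x_j-Db_j\|^2\ge c\sum_j\|x_j\|^2$.
\item[(c)] Suppose that $t\mapsto\mathbb P\{\xi>t\}$ is log-concave. Then $\mu=(\E\xi^2)^{-1/2}$, and (b) holds with $c=1-o(1)$. If also $\epsilon\mF\le m\le(1-\epsilon)\mF$, then every minimizing $D$ has all but an $o(1)$ fraction of its squared norm in a subspace of dimension at most $n/L$.
\end{enumerate}
\end{theorem}

Part (c) covers sign, uniform, Gaussian and Laplace coefficients.

\begin{theorem}[Column bounds]\label{thm:C}
Assume Definition~\ref{def:model} in case C and fix $\epsilon\in(0,1)$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $m\ge(1+\epsilon)\mC$, then \eqref{eq:P} recovers exactly.
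\item[(b)] If $m\le(1-\epsilon)\mC$, then no global minimizer satisfies $Db_j=x_j$ for all $j$.
\end{enumerate}
\end{theorem}

The plan is to bound the cost of every candidate $D$ from below by a dual vector. We build this vector as if the block were fully observed, and then move it into the row space of $\Phi$. This places all minimizers near $A$, where a local argument applies.

\subsection{Preliminaries}

For a constant $M$ and one block, define
\begin{align*}
f_M(D)&=\min_b\ \|b\|_1+M\sqrt k\,\|\Phi(x-Db)\|\\
&=\max\big\{\ip\nu{\Phi x}:\|\nu\|\le M\sqrt k,\ \|D^\top\Phi^\top\nu\|_\infty\le1\big\}.
\end{align*}
Let $f_M^\circ$ be the same function with $\Phi=I_n$. We write $f_{M,j}$ for its value on block $j$.

\begin{lemma}\label{lem:unif}
With high probability, $|\avg_jf_{M,j}(D)-\E f_M(D)|\le N^{-1/3}$ for all $D\in\mathcal D$. The same holds for $f_M^\circ$.
\end{lemma}

\begin{proof}
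We have $0\le f_M\le M\sqrt k\|\Phi x\|$. Rescaling $\nu$ shows that $f_M$ is Lipschitz in Frobenius norm with constant $M^2k\|\Phi x\|\|\Phi\|$. A $1/N$-net of $\mathcal D$ has log-cardinality $O(nP\log N)$. Symmetrization and the maximal inequality for Rademacher sums \cite{LT} therefore bound the expected supremum by $\poly\cdot\sqrt{(\log N)/N}$. Apply Markov's inequality.
\end{proof}

Put $\rho=k/p$, $\kappa^2=\rho\|A\|^2$ and $\Lambda=L\|A\|^2$. Put $R=\sqrt\Lambda$ in case F and $R=1$ in case C. Splitting $A$ into groups of $K$ columns gives $\|A\|^2\le4p/K$. Hence
\begin{equation}
L\kappa^2R^2=\rho\Lambda R^2\le16L^{-19},\qquad R^2\le4L^{-20}K,
\qquad\text{and in case F,}\quad\Lambda\le4L^{-19}\sqrt{p/k}.
\label{eq:scales}
\end{equation}

We use two facts repeatedly. First, if $\|e\|\le2R$ and $t\ge L^{-5}$, then
\begin{equation}
\sum_{i:\,|\ip e{a_i}|\ge t}\ip e{a_i}^2\le(1+\delta)\|e\|^2 .
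\label{eq:bessel}
\end{equation}
Indeed, any $K$ of the squared correlations sum to at most $(1+\delta)\|e\|^2<Kt^2$, so the sum has fewer than $K$ terms. Second, for a fixed matrix $Y$ with $p$ columns and at most $n$ rows,
\begin{equation}
\|Y_S\|^2\le C\big(\rho\|Y\|^2+L\max_i\|Y_i\|^2\big)\quad\text{w.o.p.}
\label{eq:chernoff}
\end{equation}
For independent selection at rate $\rho$ this is the matrix Chernoff inequality \cite{Tropp}. Conditioning on $|S|=k$ multiplies the failure probability by at most $p+1$.

Next we separate the directions on which a candidate spends unusually much energy. For $D\in\mathcal D$, let $U$ be spanned by the eigenvectors of $DD^\top$ with eigenvalue above $\Lambda$. Define
$$Q=I_n-\Pi_U,\qquad\bar D=QD,\qquad\phi=\|\Pi_UD\|_F^2/p,\qquad\dd=\err(\bar D).$$
Then $\|\bar D\|^2\le\Lambda$, $\|\bar d_l\|\le R$, $\|\bar D\|_F^2\le(1-\phi)p$ and $\dim U\le\phi p/\Lambda$. Also,
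\begin{equation}
\E\|\Pi_Ux\|^2\le C\kappa^2\dim U\le C\phi k/L .
\label{eq:proj}
\end{equation}
We order and sign the columns so that $\bar D=[A,0]+Z$ with $\|Z\|_F=\dd\le2\sqrt p$.

\subsection{From complete data to measurements}

We first recall Gordon's comparison inequality, combined with Gaussian concentration.

\begin{lemma}[\cite{Gordon,LT}]\label{lem:gordon}
Let $G$ be a standard Gaussian matrix, $\mathcal S$ a set of unit vectors, and $\mathcal X$ a set of vectors of norm at most $R_0$. With probability at least $1-e^{-t^2/2}$,
$$\inf_{h\in\mathcal S}\sup_{z\in\mathcal X}\ip z{Gh}\ge\wid(\mathcal X)-R_0\big(\wid(\mathcal S)+t\big).$$
\end{lemma}

The atoms of a candidate may be correlated in any way. The next lemma, an analogue for distances of \v Sid\'ak's inequality \cite{Sidak}, lets us treat them as orthogonal.

\begin{lemma}\label{lem:slab}
Let $\mathcal K=\{z:|\ip z{e_l}|\le t_l\text{ for all }l\}$, for finitely many unit vectors $e_l$ and numbers $t_l\ge0$. Then $\E\dist(g,\mathcal K)^2\le\sum_l\Psi(t_l)$.
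\end{lemma}

\begin{proof}
We add one constraint at a time. Let $\mathcal K$ be closed, convex and symmetric, with nearest-point map $\pi$. Let $\mathcal K'=\mathcal K\cap\{z:|\ip ze|\le t\}$. The function $\dist(\cdot,\mathcal K)^2$ is convex, with gradient $2(z_0-\pi(z_0))$ at $z_0$. Thus, whenever $\pi(z_0)\in\mathcal K'$,
$$\dist(z,\mathcal K')^2\le\|z-\pi(z_0)\|^2\le\dist(z,\mathcal K)^2+\|z-z_0\|^2 .$$
The function $F(z)=\ip e{\pi(z)}$ is odd and $1$-Lipschitz. So every point within distance $t$ of $\mathcal Z=\{F=0\}$ can serve as $z_0$, and
$$\dist(z,\mathcal K')^2-\dist(z,\mathcal K)^2\le(\dist(z,\mathcal Z)-t)_+^2 .$$
The sets $\{F\le0\}$ and $\{F\ge0\}$ each have Gaussian measure at least $1/2$. A point farther than $s$ from $\mathcal Z$ is farther than $s$ from one of them. Gaussian isoperimetry \cite{LT} gives $\mathbb P\{\dist(g,\mathcal Z)>s\}\le\mathbb P\{|g_1|>s\}$. The expected increase is therefore at most $\Psi(t)$.
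\end{proof}

Let $\omega=\sqrt{\log(p/k)}$ and $\eta=\omega^{-1/4}$, so that $\omega\to\infty$ and $L^{-1/16}\le\eta\to0$. We call $u$ a \textit{certificate} for $D$ if $\|D^\top u\|_\infty\le1$ and at most $\omega k$ columns have $|\ip u{d_l}|>2\eta$. Those columns are called \textit{exceptional}. Zero is a certificate. If $u$ is a certificate for $\bar D$, then $Qu$ is one for $D$.

\begin{lemma}\label{lem:transfer}
Let $\epsilon,\Theta,\phi'$ lie in a fixed compact subset of $(0,\infty)$. Fix $x$ and a certificate $u$ for $D$ with $\|u\|\le\Theta\sqrt k$. Let $H$ be the span of $u$, $x$ and the exceptional columns, and put
$$\mathcal K=\{z\in H^\perp:\|D^\top z\|_\infty\le1-3\eta\}.$$
Suppose that either
\begin{enumerate}
\item[(i)] $D\in\DC$ and $m\ge(1+\epsilon)\Theta^2\mC$, or
\item[(ii)] we are in case F, $\phi\le\phi'$ and $m\ge(1+\epsilon)c_*\Theta\sqrt{\phi'kp}$.
\end{enumerate}
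Then w.o.p.\ there is $\nu$ with $\|\nu\|\le C\sqrt k$ and $\Phi^\top\nu\in u+\mathcal K$. In particular, $f_M(D)\ge\ip ux$ for $M\ge C$.
\end{lemma}

\begin{proof}
We follow the distance-to-a-cone method of \cite{CRPW}. Since $\mathcal K\perp u$ and $\Psi(0)=1$, Lemma~\ref{lem:slab} gives, for every $s>0$,
\begin{equation}
\E\dist(g,s(u+\mathcal K))^2\le s^2\Theta^2k+\omega k+2+\sum_{l:\,d_l\ne0}\Psi\Big(\frac{(1-3\eta)s}{\|d_l\|}\Big).
\label{eq:dist}
\end{equation}
Here $\omega k+2=o(m)$ and $\Psi(t)\le\min\{e^{-t^2/2},c_*^2/(4t^2)\}$.

In (i), take $(1-3\eta)^2s^2=2\log(p/k)$. The sum is then at most $k$.

In (ii), take $s^2=c_*\sqrt{\phi'p/k}/(2\Theta)$. By \eqref{eq:scales}, the columns with $\|d_l\|^2\le L\Lambda$ contribute $\negl$ to the sum. The other columns satisfy $\|\Pi_Ud_l\|^2\ge(1-1/L)\|d_l\|^2$, so they contribute at most $(1+o(1))c_*^2\phi'p/(4s^2)$. Adding $s^2\Theta^2k$ gives $(1+o(1))c_*\Theta\sqrt{\phi'kp}$.

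In both cases \eqref{eq:dist} is at most $(1-c)m$. Let $\mathcal S$ be the set of unit vectors $h$ with $\sup_{z\in u+\mathcal K}\ip zh<0$. For such $h$ we have $\ip gh\le\dist(g,s(u+\mathcal K))$, so $\wid(\mathcal S)\le\sqrt{(1-c)m}$. Apply Lemma~\ref{lem:gordon} with $\mathcal X$ the unit ball of $\R^m$. It gives $\|\Phi h\|\ge c$ on $\mathcal S$ with probability $1-e^{-cm}$, which is overwhelming because $m/\log p\to\infty$. Consequently,
$$\sup_{z\in u+\mathcal K}\ip zh+c^{-1}\|u\|\|\Phi h\|\ge0\quad\text{for all }h .$$
The left side is the support function of the closed convex set $u+\mathcal K-\{\Phi^\top\nu:\|\nu\|\le\|u\|/c\}$. That set therefore contains zero.
\end{proof}

\subsection{Dual certificates}

A certificate for a block will be a signed sum of dual vectors $v_i$, one for each active atom. As in \cite{Tropp2}, the random signs control the weak interactions between them. The strong interactions are removed by discarding a few indices.

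Call $V=AY$ \textit{admissible} if $\|\bar D^\top v_i\|_\infty\le1$ for all $i$, and $Y\in\R^{p\times p}$ has bounded entries, at most two nonzeros in each row and column, and $O(\dd^2)$ off-diagonal nonzeros.

\begin{lemma}\label{lem:thin}
For admissible $V$ there is a set $S'\subseteq S$, depending only on $S$, with these properties.
\begin{enumerate}
\item $\E|S\setminus S'|=o(\rho\dd^2)$.
\item At most $\omega k$ indices $l$ have $\|V_{S'}^\top\bar d_l\|_\infty\ge\eta$.
\item W.o.p., each vector $V_{S'}^\top\bar d_l$ has norm $O(L^{-7/2})$ once its largest entry in absolute value is removed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=L^{-4}$ and $t\in[\tau,1]$. There are $O(\dd^2/t^2)$ pairs $l\ne i$ with $|\ip{\bar d_l}{v_i}|\ge t$. To see this, note that such a pair has $|\ip{\bar d_l}{a_{i'}}|\ge ct$ for some $i'$ with $Y_{i'i}\ne0$. If $i'=l$, the pair is an off-diagonal nonzero of $Y$. Otherwise $|\ip{Z_l}{a_{i'}}|\ge ct-\delta$, and \eqref{eq:bessel} counts these pairs.

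Let $\mathcal N_l=\{i:|\ip{\bar d_l}{v_i}|\ge\tau\}$. By \eqref{eq:bessel}, $|\mathcal N_l|\le CR^2/\tau^2$. Discard $i\in S$ if it shares some $\mathcal N_l$ with another element of $S$, or if more than $\omega$ columns have $|\ip{\bar d_l}{v_i}|\ge\eta$. This gives property 2. The expected number of discarded indices is at most
$$\rho^2\sum_l|\mathcal N_l|(|\mathcal N_l|-1)+\frac{C\rho\dd^2}{\eta^2(\omega-1)}
\le C\rho\dd^2\big(\rho R^2\tau^{-4}+\omega^{-1/2}\big)=o(\rho\dd^2).$$
Finally, $|S'\cap\mathcal N_l|\le1$. Apply \eqref{eq:chernoff} to the row $\bar d_l^\top V$ with its entries in $\mathcal N_l$ set to zero. Its restriction to $S$ has squared norm at most $C(\kappa^2R^2+L\tau^2)=O(L^{-7})$ w.o.p.
\end{proof}

Below we put $\gamma=L^{-5/2}$ and use Hoeffding's bound: $|\ip\sigma z|\le\sqrt L\|z\|$ w.o.p.\ for $z$ independent of the signs. The first certificate is accurate to $o(k)$, and it determines the constant $\mu$.

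\begin{lemma}\label{lem:coarse}
In case F, let $w_0,\epsilon,\Theta$ lie in a fixed compact subset of $(0,\infty)$. Put $w_i=\max\{w_0,\|\bar D^\top a_i\|_\infty\}$ and $\bar w^2=\avg_iw_i^2$. For $\vartheta\ge0$, put $\chi_i=\min\{1/w_i,\xi_i/\vartheta\}$, with $\xi_i/0=\infty$. If $\avg_i\E\chi_i^2\le\Theta^2$, there is a certificate $u=u(\alpha)$ for $D$ with
$$\|u\|\le(1+\epsilon)\Theta\sqrt k,\qquad\E\ip ux\ge k\avg_i\E\chi_i\xi_i-o(k).$$
Moreover, $\bar w^2\le1-\phi+w_0^2+\delta$, and the smallest such $\vartheta$ satisfies
\begin{equation}
\avg_i\E\chi_i\xi_i\ge\big(\bar w^2+\mu^2/\Theta^2\big)^{-1/2}.
\label{eq:holder}
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\bar w$ follows from \eqref{eq:bessel}. Apply Lemma~\ref{lem:thin} to $v_i=a_i/w_i$, and set
$$u=(1-\gamma)Q\sum_{i\in S'}\sigma_i\chi_ia_i .$$
Since $\chi_iw_i\le1$, w.o.p.\ every $l$ has $|\ip u{d_l}|\le(1-\gamma)\|V_{S'}^\top\bar d_l\|_\infty+O(L^{-3})$. Then $u$ is a certificate. Next, $\|u\|^2\le(1+\delta)\sum_{i\in S}\chi_i^2$, and this sum has mean at most $\Theta^2k$ and variance $O(k)$. So the norm bound fails with probability $O(1/k)$. Averaging over the signs, and using \eqref{eq:proj} and property 1, gives the bound on $\E\ip ux$. Resetting $u$ to zero on the failure events costs $o(k)$, by the Cauchy--Schwarz inequality.

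If the smallest $\vartheta$ is zero, \eqref{eq:holder} follows from $\avg_i1/w_i\ge1/\bar w$. Otherwise, $\vartheta_i=\vartheta/w_i$ satisfies $\avg_iq(\vartheta_i)=\vartheta^2\Theta^2$. Hence $\avg_i\E\chi_i\xi_i=X_1+X_2$, where
$$X_1=\avg_i\frac{r(\vartheta_i)}{w_i},\qquad X_2=\Theta\sqrt{\avg_iq(\vartheta_i)} .$$
Let $z=1-\avg_ir(\vartheta_i)^{2/3}$. H\"older's inequality gives $1-z\le(X_1\bar w)^{2/3}$. The definition of $\mu$ and Jensen's inequality give $z\le(X_2\mu/\Theta)^{2/3}$. Adding these and using H\"older's inequality again, we get $1\le(X_1+X_2)^{2/3}(\bar w^2+\mu^2/\Theta^2)^{1/3}$.
\end{proof}

Near $A$ we need errors that are small compared with $\rho\dd^2$. This takes two more ingredients. The first is a better choice of $V$. For the rest of this subsection, $w_i=\|\bar D^\top a_i\|_\infty$. Join column $l$ to atom $i$ by an \textit{edge} if $|\ip{\bar d_l}{a_i}|\ge0.1$. Call $i$ \textit{solitary} if it lies on an edge that meets no other edge.

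\begin{lemma}\label{lem:single}
Fix $\epsilon\in(0,1)$. There is an admissible $V=AY$ with
$$\sum_i\ip{v_i}{a_i}\ge p+c(\phi p+\dd^2).$$
In case C, $Y=\diag(t_i)$ with $t_i=1+\epsilon(1-w_i)$. In case F, $\|Y\|\le4$, and for solitary $i$ the $i$th row and column of $Y$ vanish except for the diagonal entry $t_i=(2-w_i)_+$.
\end{lemma}

\begin{proof}
\textit{Case C.} Here $w_i\le1$, so $t_iw_i\le1$. If $w_i\ge0.9$, the column attaining $w_i$ is within $\sqrt{2(1-w_i)}<1/2$ of $\pm a_i$, so distinct such atoms have distinct columns. Match the remaining atoms and columns arbitrarily. This gives $\dd^2\le40\sum_i(1-w_i)$ and $\phi p\le p-\|\bar D\|_F^2\le10\sum_i(1-w_i)$, which proves the claim.

\textit{Case F.} Call a nonsolitary $i$ \textit{critical} if it has exactly one edge and $|w_i-1|\le0.1$. For each column $l$, group its critical neighbors into pairs, leaving at most one unpaired. For a pair $\{i,i'\}$ put
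$$v_i=2\big(a_i-\sgn(\ip{\bar d_l}{a_i}\ip{\bar d_l}{a_{i'}})\,a_{i'}\big),$$
and define $v_{i'}$ symmetrically. Then $\|\bar D^\top v_i\|_\infty\le0.4$. For all other $i$ put $v_i=(2-w_i)_+a_i$. Each pair involves an edge with $l\ne i$, and there are $O(\dd^2)$ such edges by \eqref{eq:bessel}. So $V$ is admissible.

Let $s_i$ be the sum of $\ip{\bar d_l}{a_i}^2$ over the edges at $i$, and let $\pi_i=\ip{v_i}{a_i}+s_i/2-3/2$. If $i$ is paired or has no edge, then $\pi_i\ge0.4+s_i/2$. Otherwise,
$$\pi_i\ge\tfrac12(w_i-1)^2+\tfrac12(s_i-w_i^2)\ge0 .$$
If in addition $i$ is neither solitary nor critical, the middle expression is at least $0.005$ and at least $(s_i-2)/4$. Thus $\pi_i\ge c(1+s_i)$ for every nonsolitary $i$ except the unpaired critical ones. Each of those has $1+s_i\le3$, and we charge it to another neighbor $i'$ of its column. That neighbor is nonsolitary and is not an unpaired critical index. It has at most $100s_{i'}$ edges, so it is charged at most that many times. Therefore
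$$\sum_{i\text{ nonsolitary}}\pi_i\ge c\sum_{i\text{ nonsolitary}}(1+s_i).$$

For solitary $i$ with column $l$, we have $\pi_i+\frac12(\|\bar d_l\|^2-s_i)\ge\frac12\min_\pm\|\bar d_l\pm a_i\|^2$. Let $E$ consist of the columns that are not joined to a solitary atom. By \eqref{eq:bessel}, $\sum_{i\text{ nonsolitary}}s_i\le(1+\delta)\|E\|_F^2$. Summing and using $\delta\to0$,
$$\sum_i\ip{v_i}{a_i}+\tfrac12\|\bar D\|_F^2-\tfrac32p
\ge\tfrac12\sum_{i\text{ solitary}}\min_\pm\|\bar d_l\pm a_i\|^2+c\,\#\{i\text{ nonsolitary}\}+c\|E\|_F^2 .$$
Matching the nonsolitary atoms to arbitrary columns of $E$ shows that the right side is at least a constant times $\dd^2$. It remains to use $\|\bar D\|_F^2\le(1-\phi)p$.
\end{proof}

The second ingredient is a dual basis of $A_S$ that has no bias. Let $\Pi_S$ project onto the span of $A_S$. On the space $\mathcal V=\{B\in\R^{n\times p}:B_i\perp a_i\text{ for all }i\}$, define a linear map by $(\mathcal TB)_i=\E[\Pi_SB_i\mid i\in S]$.

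\begin{lemma}\label{lem:frame}
The map $\mathcal T$ preserves $\mathcal V$, and $\|(\mathcal TB)_i\|\le2\kappa\|B_i\|$. There is $B\in\mathcal V$ with $\|B\|\le C\|A\|$ such that the columns $\tilde a_i(T)$ of
$$\tilde A(T)=A_T(A_T^\top A_T)^{-1}+(I_n-\Pi_T)B_T$$
satisfy $\E[\tilde a_i(S)\mid i\in S]=a_i$ and $\|\tilde a_i(S)\|\le2$. We have $A_T^\top\tilde A(T)=I$. W.o.p., $R\|B_S\|\le L^{-5}$ and $\|\tilde A(T)-A_T\|=O(L^{-5})$ for all $T\subseteq S$.
\end{lemma}

\begin{proof}
Every $v$ in the span of $A_S$ has $\|v\|^2\le2\|A_S^\top v\|^2$. Given $i\in S$, each other index lies in $S$ with probability at most $\rho$. For $v=\Pi_SB_i$, the $i$th entry of $A_S^\top v=A_S^\top B_i$ vanishes. So $v\perp a_i$, and the conditional mean of $\|v\|^2$ is at most $2\kappa^2\|B_i\|^2$. The same argument shows that
$$B_i^0=\E[a_i-A_S(A_S^\top A_S)^{-1}e_i\mid i\in S]$$
is orthogonal to $a_i$ and has norm at most $2\kappa$. Here $e_i$ is the $i$th coordinate vector. Unbiasedness is the equation $B=B^0+\mathcal TB$. Its solution $B=\sum_{s\ge0}\mathcal T^sB^0$ has $\|B_i\|\le4\kappa$.

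Let $X(S)=A_S-A_S(A_S^\top A_S)^{-1}+B_S$. For unit vectors $e,z$, the same equation gives
$$\ip e{Bz}=\rho^{-1}\E\ip{\Pi_Se}{X(S)z_S}.$$
We have $\E\|\Pi_Se\|^2\le2\kappa^2$ and $\E\|B_Sz_S\|^2\le\rho^2\|B\|^2+16\rho\kappa^2$. Hence $\|B\|\le C\kappa(\rho^{-1/2}+\|B\|)$, so $\|B\|\le C\|A\|$. Now \eqref{eq:chernoff} gives $\|B_S\|^2\le CL\kappa^2$ w.o.p., and \eqref{eq:scales} gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem:fine}
Fix $\epsilon\in(0,1)$. Every $D\in\mathcal D$ has a certificate $u=u(\alpha)$ with
$$\E\ip ux\ge k+c\rho\err(D)^2-\negl .$$
It satisfies $\|u\|\le5\sqrt k$ in case F and $\|u\|\le(1+2\epsilon)\sqrt k$ in case C.
\end{lemma}

\begin{proof}
Take $V$ from Lemma~\ref{lem:single} and $S'$ from Lemma~\ref{lem:thin}. We set $u=0$ whenever one of the overwhelming events below fails. This changes the expectations by $\negl$.

\textit{Construction.} Let $\mathcal I$ be the set of $i\le p$ with $\|Z_i\|\le1/L$ and $\|Z^\top a_i\|_\infty\le1/L$. By \eqref{eq:bessel}, at most $3L^2\dd^2$ indices lie outside $\mathcal I$. Each $i\in\mathcal I$ is solitary, and
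$$\bar d_i=w_ia_i+\Delta_i,\qquad\Delta_i\perp a_i,\qquad\|\Delta_i\|\le\|Z_i\|,\qquad w_i,t_i=1+O(1/L).$$
Put $\Delta_i=0$ outside $\mathcal I$. Then $\|\Delta\|\le3\sqrt\Lambda$, so \eqref{eq:chernoff} gives $\|\Delta_S\|=O(L^{-1/2})$.

Let $T=S'\cap\mathcal I$, $T'=S'\setminus T$, and
$$X=\big[\tilde A(T)\diag(t_i),\ (1-\gamma)V_{T'}\big].$$
Then $\bar D_T^\top X=[\diag(w_it_i),0]+\mathcal E$, where
$$\mathcal E=\big[\Delta_T^\top\tilde A(T)\diag(t_i),\ (1-\gamma)\bar D_T^\top V_{T'}\big].$$
The columns of $V_{T'}$ involve at most $2k$ atoms, none of them in $T$. So $\|A_T^\top V_{T'}\|=O(\delta)$ and $\|\mathcal E\|=o(1)$. Also $\|\bar D_T^\top A_T-I\|=o(1)$. Define
$$\Gamma=(\bar D_T^\top A_T)^{-1}\mathcal E,\qquad W=X-A_T\Gamma,\qquad\bar u=W\sigma_{S'},\qquad u=Q\bar u .$$
Now $\bar D_T^\top W=[\diag(w_it_i),0]$ exactly. Since $\|W-V_{S'}\|=o(1)$, the norm bounds follow.

\textit{Feasibility.} For $l\in T$ we have $|\ip{\bar u}{\bar d_l}|=w_lt_l\le1$. For $l\notin T$, the formula for $\tilde A(T)$ and the bound on $R\|B_S\|$ give
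$$\|W^\top\bar d_l-(1-\gamma)V_{S'}^\top\bar d_l\|\le C\|V_T^\top\bar d_l\|+CL^{-5}.$$
If the largest entry of $V_{S'}^\top\bar d_l$ is indexed by $T'$, the right side is $O(L^{-7/2})$. Then
$$|\ip{\bar u}{\bar d_l}|\le(1-\gamma)\|V_{S'}^\top\bar d_l\|_\infty+O(L^{-3}).$$
If that entry is indexed by $T$, it is $O(1/L)$ by the definition of $\mathcal I$, and then $|\ip{\bar u}{\bar d_l}|=O(L^{-1/2})$. With property 2 of Lemma~\ref{lem:thin}, this shows that $\bar u$ is a certificate for $\bar D$.

\textit{Value.} Given $S$, the mean of $\ip{\bar u}x$ is $\sum_{i\in S'}\ip{W_i}{a_i}$. For $i\in T'$ we have $\|A_T^\top a_i\|\le\delta$, so $\ip{W_i}{a_i}\ge\ip{v_i}{a_i}-C\gamma$. The expected total loss from $T'$ is $O(\gamma L^2\rho\dd^2)=o(\rho\dd^2)$. For $i\in T$, the identity $\ip{W_i}{\bar d_i}=w_it_i$ gives
$$\ip{W_i}{a_i}=t_i-\frac{t_i}{w_i}\ip{\tilde a_i(T)}{\Delta_i}+\frac1{w_i}\ip{\Gamma_i}{A_T^\top\Delta_i}.$$

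The last terms sum to at most $C\|\Delta_S\|_F\|A_S^\top\Delta_S\|_F$ in absolute value. We have $\E\|\Delta_S\|_F^2\le\rho\dd^2$. Since $A^\top\Delta$ has zero diagonal, $\E\|A_S^\top\Delta_S\|_F^2\le\kappa^2\rho\dd^2$. So these terms contribute $o(\rho\dd^2)$.

We compare the middle terms with $\sum_{i\in S\cap\mathcal I}(t_i/w_i)\ip{\tilde a_i(S)}{\Delta_i}$, which has mean zero by Lemma~\ref{lem:frame}. For $i\in T$, the vectors $\tilde a_i(S)-\tilde a_i(T)$ lie in the span of $A_S$ and are orthogonal to $A_T$. They form a matrix of rank at most $|S\setminus T|$ and norm $O(L^{-5})$. The two sums therefore differ by at most
$$C|S\setminus S'|+CL^{-5}|S\setminus T|^{1/2}\|\Delta_S\|_F .$$
This has mean $o(\rho\dd^2)$, because $\E|S\setminus T|=O(L^2\rho\dd^2)$. Altogether,
$$\E\ip{\bar u}x\ge\rho\sum_i\ip{v_i}{a_i}-o(\rho\dd^2)-\negl\ge k+c\rho(\phi p+\dd^2)-\negl .$$

\textit{Projection.} $W$ is the product of $[A_T,B_T,V_{T'}]$ and a matrix of bounded norm. Hence $\E\|\Pi_U\bar u\|^2\le C\kappa^2\dim U$. By \eqref{eq:proj}, replacing $\bar u$ with $Q\bar u$ costs $O(\phi k/L)=o(\rho\phi p)$. Finally, $\err(D)^2\le2\dd^2+2\phi p$.
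\end{proof}

\subsection{Accuracy}

We first combine Lemmas~\ref{lem:transfer} and~\ref{lem:coarse}. In case F, fix $\beta,\epsilon>0$ and suppose that $m\ge\beta\mF$. For a small constant $\epsilon'$, use these lemmas with tolerance $\epsilon'$ and
$$w_0=\epsilon',\qquad\phi'=\phi+\epsilon',\qquad\Theta=\frac{\beta\mu}{(1+\epsilon')^2\sqrt{\phi'}} .$$
The certificate has norm at most $(1+\epsilon')\Theta\sqrt k$, so condition (ii) of Lemma~\ref{lem:transfer} holds for it. For a large constant $M$ and every $D\in\DF$, we obtain
\begin{equation}
\E f_M(D)\ge k\Big[\big(1-\phi+\phi/\beta^2\big)^{-1/2}-\epsilon\Big].
\label{eq:key}
\end{equation}
This bound increases with $\phi$ when $\beta>1$ and decreases when $\beta<1$.

\begin{theorem}\label{thm:acc}
Under the assumptions of Theorem~\ref{thm:F}(a) or Theorem~\ref{thm:C}(a), the following hold with high probability. Every global minimizer of \eqref{eq:P} has $\err(D)\le N^{-1/8}$. Moreover, let $y_j=\Phi_jx_j+e_j$ for arbitrary errors with $\avg_j\|e_j\|^2\le\varsigma^2k$, and let $\lambda>0$. Then every global minimizer of \eqref{eq:lasso} has
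$$\err(D)^2/p\le C\big(\lambda+\varsigma^2/\lambda+N^{-1/3}\big).$$
\end{theorem}

\begin{proof}
We claim that, for a large constant $M$ and every $D\in\mathcal D$,
\begin{equation}
\E f_M(D)\ge k+c\rho\err(D)^2-\negl .
\label{eq:growth}
\end{equation}
In case C, use Lemma~\ref{lem:fine} with a small tolerance and Lemma~\ref{lem:transfer}(i). In case F with $\phi\le\mu^2/25$, use Lemma~\ref{lem:fine} and Lemma~\ref{lem:transfer}(ii) with $\Theta=5$. For larger $\phi$, \eqref{eq:key} with $\beta>1$ gives $\E f_M(D)\ge(1+c)k$. This suffices because $\rho\err(D)^2\le4k$.

By Chebyshev's inequality, $\avg_j\|\alpha_j\|_1\le k+N^{-1/3}$ with high probability. A minimizer of \eqref{eq:P} has $\avg_jf_{M,j}(D)\le\avg_j\|\alpha_j\|_1$. Lemma~\ref{lem:unif} and \eqref{eq:growth} give $\err(D)^2\le CpN^{-1/3}\le N^{-1/4}$.

For \eqref{eq:lasso}, we have
$$f_{M,j}(D)\le\|b_j\|_1+\frac{\|y_j-\Phi_jDb_j\|^2}{2\lambda}+\frac{\lambda M^2k}2+M\sqrt k\|e_j\|.$$
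Comparison with the true dictionary and codes bounds the average of the first two terms by $\avg_j\|\alpha_j\|_1+\varsigma^2k/(2\lambda)$. Apply Lemma~\ref{lem:unif} and \eqref{eq:growth} again.
\end{proof}

\subsection{Uniqueness}

It remains to exclude minimizers very close to $A$. We use a dual optimality condition of the kind introduced for complete data in \cite{GS,GW}.

\begin{proof}[Proof of Theorems~\ref{thm:F}(a) and~\ref{thm:C}(a)]
Put $\zeta=N^{-1/8}$. Since $C_0$ is large, each quantity $\poly\cdot\zeta$ below is as small a power of $1/P$ as we need.

\textit{Step 1: dual vectors at the truth.} Let $u=\tilde A(S)\sigma_S$. By Lemma~\ref{lem:frame}, w.o.p.\ $u$ is a certificate for $A$ with exceptional set $S$, and $\|u\|\le(1+o(1))\sqrt k$. Lemma~\ref{lem:transfer}(i) applies in both cases, since $\mF/\mC\to\infty$. Take its solution $\nu$ of least norm and put $\theta=\Phi^\top\nu$, with $\theta=0$ on failure. With high probability, every block has
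$$A_S^\top\theta=\sigma_S,\qquad\|A_{S^c}^\top\theta\|_\infty\le1-\eta,\qquad\|\theta\|\le\poly .$$
Replacing $\Phi$ by $\Phi(2\Pi_H-I_n)$ preserves its law and the vector $\nu$, and it negates $\theta-u$. Hence $\E\theta\alpha^\top$ equals $\E u\alpha^\top=\rho A$ up to $\negl$. By Chebyshev's inequality, with high probability
\begin{equation}
\|\avg_j\theta_j\alpha_j^\top-\rho A\|_F\le\zeta .
\label{eq:balance}
\end{equation}

\textit{Step 2: spatial diversity.} Since $k=o(m)$, with high probability every block has $\|\Phi\|\le\poly$ and $\|\Phi A_Sz\|\ge\|z\|/2$ for all $z$. Let $\Omega$ project onto the orthogonal complement of the range of $\Phi A_S$. Then $\E[\Phi^\top\Omega\Phi\mid S]=(1-k/m)(I_n-\Pi_S)$. So the linear map
$$\Delta\mapsto\avg_j\Phi_j^\top\Omega_j\Phi_j\Delta\alpha_j\sgn(\alpha_j)^\top$$
on $\mathcal V$ has mean $(1-k/m)\rho(I-\mathcal T)$. By Chebyshev's inequality, it is within $\zeta$ of its mean in Hilbert--Schmidt norm, with high probability. Lemma~\ref{lem:frame} then gives
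\begin{equation}
\|\Delta\|_F\le\poly\cdot\avg_j\|\Omega_j\Phi_j\Delta\alpha_j\|\quad\text{for all }\Delta\in\mathcal V .
\label{eq:inj}
\end{equation}

\textit{Step 3: comparison.} A minimizer exists by compactness. By Theorem~\ref{thm:acc}, after a signed permutation it has the form
$$D=[(A+\Delta)\diag(w),E],\qquad b_j=\big(\diag(w)^{-1}(\alpha_j+h_j),\,b_j'\big),$$
where $\Delta\in\mathcal V$ and $|w_i-1|,\|\Delta\|_F,\|E\|_F\le2\zeta$. Its constraints read
\begin{equation}
\Phi_j(Ah_j+\Delta\alpha_j+e_j)=0,\qquad e_j=\Delta h_j+Eb_j' .
\label{eq:lin}
\end{equation}
Define
$$\Sigma_0=\avg_j\big(\|(h_j)_{S_j^c}\|_1+\|b_j'\|_1\big),\qquad
\Sigma=\|\Delta\|_F+\avg_j\big(\|h_j\|_1+\|b_j'\|_1\big).$$
Then $\avg_j\|e_j\|\le2\zeta\Sigma$. Applying $\Omega_j$ to \eqref{eq:lin} and using \eqref{eq:inj} gives $\|\Delta\|_F\le\poly\cdot(\Sigma_0+\zeta\Sigma)$. Solving \eqref{eq:lin} for $(h_j)_{S_j}$ gives the same bound for $\Sigma$. Hence $\Sigma\le\poly\cdot\Sigma_0$.

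The dictionary $[A\diag(w),0]$ with codes $(\diag(w)^{-1}\alpha_j,0)$ is feasible, since $w_i\le\|d_i\|$. The cost of the minimizer exceeds its cost by at least
$$\avg_j\ip{\sgn(\alpha_j)}{h_j}+\Sigma_0-C\zeta\Sigma .$$
Pair \eqref{eq:lin} with $\nu_j$, and use \eqref{eq:balance} and $\ip A\Delta=0$. This shows that the excess is at least $\eta\Sigma_0-\poly\cdot\zeta\Sigma\ge\eta\Sigma_0/2$. Optimality forces $\Sigma_0=0$, and so $\Sigma=0$.

The cost is now $\sum_i\avg_j|\alpha_{ij}|/w_i$, and all numerators are positive with high probability. Under the constraint $w_i\le1$ in case C, or $\sum_iw_i^2+\|E\|_F^2\le p$ in case F, it is minimized only by $w=w^*$ and $E=0$.
\end{proof}

\section{Failure Below the Thresholds}
\label{sec:fail}

A few long atoms can fit any measurement vector cheaply. This is a form of the $\ell_1$ quotient property of Gaussian matrices \cite{Woj}. We need it for a fixed right-hand side, with the sharp constant. Let $t_*$ attain the maximum that defines $c_*$.

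\begin{lemma}\label{lem:junk}
In case F, let $m$ be of order $\sqrt{kp}$ and $J=\lceil m/(2\Psi(t_*))\rceil$. Let $Y\in\R^{n\times J}$ have orthonormal columns. For fixed $x$ and $\epsilon\in(0,1)$, w.o.p.\ there is $b$ with $\Phi Yb=\Phi x$ and
$$\sqrt J\,\|b\|_1\le(1+\epsilon)\frac m{c_*}\|x\|+J\|Y^\top x\|.$$
\end{lemma}

\begin{proof}
Let $x^\perp=x-YY^\top x$, which we may assume is nonzero. The matrix $G=\sqrt m\,\Phi[Y,x^\perp/\|x^\perp\|]$ is standard Gaussian. Let
$$\mathcal X=\big\{(z,z_0):\|z\|_1\le m/(2t_*),\ \|z\|^2\le m/2,\ z_0=(1-\epsilon/3)\sqrt{m/2}\big\}.$$
Stationarity of $t^2\Psi(t)$ at $t_*$ gives $\E(|g_1|-t_*)_+=\Psi(t_*)/t_*$. Soft-threshold a Gaussian vector $g\in\R^J$ at $t_*$. By the law of large numbers, the result $z$ has $\|z\|^2\sim m/2$, $\|z\|_1\sim m/(2t_*)$ and $\ip gz=\|z\|^2+t_*\|z\|_1\sim m$. So $\wid(\mathcal X)\ge(1-o(1))m$, while $\mathcal X$ has radius at most $(1-c)\sqrt m$.

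Apply Lemma~\ref{lem:gordon} to $G^\top$, with $\mathcal S$ the unit sphere of $\R^m$. W.o.p.\ the compact convex set $G\mathcal X$ has a positive support function, so $G(z,z_0)=0$ for some $(z,z_0)\in\mathcal X$. Take $b=Y^\top x-\|x^\perp\|z/z_0$, and note that $\sqrt{Jm/2}/t_*\sim m/c_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}(b)]
Let $\vartheta$ attain $\mu$ in \eqref{eq:const}, and put $z=1-r(\vartheta)^{2/3}\in(0,1]$. We claim that for fixed $\beta>0$ and $m\le\beta\mF$, with high probability
\begin{equation}
\OPT\le k\big(1-z+\beta z+o(1)\big).
\label{eq:upper}
\end{equation}
Adding rows can only increase $\OPT$, so we may assume $m=\lceil\beta\mF\rceil$. Replace the last $J=o(p)$ atoms of $A$ by $\sqrt{zp/J}\,Y$, multiply the other atoms by $\sqrt{1-z}$, and pad with zeros. The result lies in $\DF$.

On the retained atoms, use the coefficients $\sigma_i(\xi_i-\vartheta)_+/\sqrt{1-z}$, or zero if $z=1$. Their expected cost is at most $k(1-z)$. The part $x'$ of the block that they leave unexplained satisfies
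$$\E\|x'\|^2=k(q(\vartheta)+o(1)),\qquad\E\|Y^\top x'\|^2\le CJ\kappa^2=o(k).$$
By Lemma~\ref{lem:junk}, the long atoms fit $\Phi_jx_j'$ for every $j$, with high probability. Up to an arbitrarily small multiple of $k$, the bound on their cost has mean at most
$$\frac{m\sqrt{kq(\vartheta)}}{c_*\sqrt{zp}}\sim k\beta\mu\sqrt{q(\vartheta)/z}=k\beta z .$$
Chebyshev's inequality proves \eqref{eq:upper}. In particular, $\OPT\le k(1-\epsilon z+o(1))$ when $m\le(1-\epsilon)\mF$.

By Lemma~\ref{lem:unif}, for any constant $M$, with high probability every minimizer satisfies
\begin{equation}
\OPT+M\sqrt k\,\avg_j\|x_j-Db_j\|\ge\E f_M^\circ(D)-o(k).
\label{eq:complete}
\end{equation}
Use Lemma~\ref{lem:coarse} with small constants $w_0$ and $1/\Theta$, and put $M=2\Theta$. It gives $\E f_M^\circ(D)\ge k(1-\epsilon z/2)$ for all $D\in\DF$. Hence $\avg_j\|x_j-Db_j\|\ge c\sqrt k$. Since $\avg_j\|x_j\|^2=(1+o(1))k\E\xi^2$ with high probability, the claim follows.
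\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:F}(c)]
\textit{The constant.} The function $r$ is the tail integral of a log-concave function, so it is log-concave, and $r(0)=1$. Thus $\vartheta$ is a concave function of $h=-\log r$, and $\vartheta/h$ is nonincreasing. Since $dq=-2\vartheta\,dr=2\vartheta e^{-h}dh$, we get
$$\frac{q(\vartheta)}{\E\xi^2}\ge\int_0^hse^{-s}\,ds=1-r+r\log r .$$
Put $r=y^3$ and use $y\log y\ge(y^2-1)/2$ on $(0,1]$. Then
$$1-r+r\log r-(1-y^2)^3\ge y^2(1-y)^2\big(y^2+2y+\tfrac32\big)\ge0 .$$
So $\mu=(\E\xi^2)^{-1/2}$ is attained at $\vartheta=\infty$, and \eqref{eq:upper} holds with $z=1$.

\textit{The dictionary.} By passing to subsequences, assume that $m/\mF\to\beta\in[0,1)$. Then $\OPT\le k(\beta+o(1))$. If $\beta>0$, then \eqref{eq:key} and Lemma~\ref{lem:unif} give
$$(1-\phi+\phi/\beta^2)^{-1/2}\le\beta+o(1)$$
for every minimizer. This forces $\phi=1-o(1)$. Since $\|A\|^2\ge p/n$, we also have $\dim U\le p/\Lambda\le n/L$.

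\textit{The image.} Fix $\vartheta,w_0,\epsilon'>0$. Apply Lemma~\ref{lem:coarse} with $\Theta=\sqrt{\E\xi^2}/\vartheta$, and \eqref{eq:complete} with $M=(1+\epsilon')\Theta$. This gives
$$\frac{\vartheta\,\OPT}k+(1+\epsilon')\sqrt{\frac{\E\xi^2}k}\,\avg_j\|x_j-Db_j\|
\ge\avg_i\E\big[\xi\min(\xi,\vartheta/w_i)\big]-o(1).$$
By Markov's inequality, the average on the right tends to $\E\xi^2$ as $\bar w/\vartheta\to0$. If $\beta=0$, take $w_0=1$ and $\vartheta$ large. If $\beta>0$, take $\vartheta$ small and then $w_0$ much smaller, noting that $\bar w\le w_0+o(1)$. Either way, both $\vartheta\,\OPT/k$ and $\bar w/\vartheta$ can be made arbitrarily small. Therefore $\avg_j\|x_j-Db_j\|\ge(1-o(1))\sqrt{k\E\xi^2}$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}(b)]
Theorem~\ref{thm:C}(a), applied with $n$ measurements, shows that the complete-data optimum is $\avg_j\|\alpha_j\|_1$ with high probability. It suffices to prove that $\OPT$ is smaller. For this we may assume $m=\lfloor(1-\epsilon)\mC\rfloor$.

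Choose $m$ disjoint groups of $\lfloor p/m\rfloor$ atoms. Let $\mathcal X$ consist of the averages of $m$ atoms, one from each group. Its radius is at most $\sqrt{2/m}$. The Sudakov--Fernique inequality \cite{LT}, applied within each group, gives $\wid(\mathcal X)\ge(1-o(1))\sqrt{2\log(p/k)}$. By Lemma~\ref{lem:gordon}, with high probability
$$\|A^\top\Phi_1^\top\nu\|_\infty\ge(1-o(1))\sqrt{2\log(p/k)/m}\,\|\nu\|\quad\text{for all }\nu .$$
Let $s=\sgn(\alpha_1)$, so that $\|\Phi_1As\|=(1+o(1))\sqrt k$ with high probability. By duality, some $b$ has $\Phi_1Ab=\Phi_1As$ and $\|b\|_1\le(1+o(1))k\sqrt{1-\epsilon}<k$. For small $t>0$, the code $\alpha_1+t(b-s)$ is then feasible and strictly cheaper than $\alpha_1$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

In the model of Definition~\ref{def:model}, $\ell_1$ dictionary learning from spatially diverse measurements returns exactly the ideal dictionary, provided that each block is measured often enough. The requirement is $c_*\mu\sqrt{kp}$ measurements under a Frobenius bound and $2k\log(p/k)$ under column bounds with $p$ known. No polynomial number of blocks compensates for falling short by a constant factor. Under the assumptions of case F, measurements taken between the two thresholds are decoded exactly by one normalization, while the other has a constant relative error. Two directions remain open.

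\begin{itemize}
\item \textit{Algorithms}: Our results describe global minimizers. They do not say when alternating minimization reaches them. Below $\mF$, an iteration started from a good universal dictionary may stay near a useful local minimum.

\item \textit{Moderate sizes}: The proofs use a large polynomial number of blocks and generous logarithmic margins, so they make no numerical prediction for $8\times8$ blocks. The smallest sufficient $N$, and the thresholds when $k$ is proportional to $p$, are not determined here.
\end{itemize}

\end{document}
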